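\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\Bigo}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Log}{Log}

\title{Momentum Methods as Second Order Flows:\\ Every Order, Large Learning Rates, and Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kovachki and Stuart showed that the Heavy Ball method (HB) and Nesterov's method (NAG), with fixed momentum $\lambda$ and small learning rate $h$, follow a damped second order equation with error $\Bigo(h)$ on bounded time intervals. They obtained $\Bigo(h^2)$ only on an invariant manifold, and they left open the problem of finding equations that capture the oscillations of NAG when $h$ is large.

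We improve this approximation theory in three steps. First, we construct autonomous second order equations of every order of accuracy, valid through the initial transient. The simplest is explicit and has error $\Bigo(h^2)$ under the hypotheses of Kovachki and Stuart. The estimates are uniform as $\lambda\to1$, and for fixed $\lambda$ and convex objectives they are uniform in time. Second, we show that the same equations remain accurate at large learning rates, as long as $h$ times the curvature varies slowly and stays below a threshold $s_*$. For HB, $s_*=(1+\sqrt\lambda)^2$. For NAG, $s_*$ is determined by a nonlinear resonance and is found from an explicit scalar equation. Third, we remove the error altogether. For smooth objectives and below the threshold, the iterates are exact samples of a smooth autonomous flow, for all time, on the whole basin of attraction of any nondegenerate manifold of minimizers. For HB this flow is a Hamiltonian system with constant friction. Both thresholds are sharp, even for strongly convex objectives.
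\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

To minimize $\Phi:\R^d\to\R$, momentum methods iterate
\begin{equation}\label{eq:scheme}
\su_{n+1}=\su_n+\lambda(\su_n-\su_{n-1})-h\nabla\Phi\bigl(\su_n+a(\su_n-\su_{n-1})\bigr),\qquad n\ge1 .
\end{equation}
Here $h>0$ is the learning rate, $\lambda$ is the momentum factor and $a\ge0$. The case $a=0$ is HB \cite{Polyak} and the case $a=\lambda$ is NAG \cite{Nesterov}. The \emph{usual start} is $\su_1=\su_0-h\nabla\Phi(\su_0)$.

Kovachki and Stuart \cite{KS} analyzed \eqref{eq:scheme} for fixed $\lambda\in(0,1)$ and $h\to0$, assuming that $\Phi$ has bounded derivatives of orders one to three. For $nh\le T$ they proved that the iterates are within $\Bigo(h)$ of a rescaled gradient flow, and within $\Bigo(h)$ of solutions of
\begin{equation}\label{eq:KS}
\tfrac h2\bigl(1+\lambda-2a(1-\lambda)\bigr)\ddot u+(1-\lambda)\dot u+\nabla\Phi(u)=0,
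\end{equation}
when the mass is positive. For data on an attracting invariant manifold (see also \cite{Far}) they obtained a modified gradient flow with error $\Bigo(h^2)$. They observed that adding further Taylor terms to \eqref{eq:KS} does not improve its accuracy, and they asked for equations that describe NAG at large $h$ \cite[Section 3]{KS}.

Later work on HB reached higher accuracy with \emph{first} order equations whose right-hand side changes at every step. Ghosh et al.\ \cite{Ghosh} obtained order two in this way. Lyu et al.\ \cite{Lyu} and Cattaneo and Shigida \cite{CS} obtained every order. These are the strongest trajectory estimates for HB that we know. They hold for fixed $\lambda$, small $h$ and $nh\le T$. The paper \cite{CS} also shows that HB is gradient descent for a modified loss on the invariant manifold. Following Rosca et al.\ \cite{Rosca}, it sums the terms that contain no derivative of $\Phi$ beyond the second into a possibly complex ``principal flow''. In numerical analysis, Hairer \cite{Hairer} described multistep methods by principal and parasitic modified equations, with exponentially small errors for analytic problems and small steps.

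For the different regime $\lambda\to1$, second order equations were derived in \cite{SBC,Shi}, and extended to arbitrary order in $\sqrt h$ in \cite{WL}. HB is conformally symplectic \cite{FSRV}, and truncated modified Hamiltonians for dissipative integrators are used in \cite{FJV}. Continuous models of a different kind, for the edge of stability, are proposed in \cite{RC}.

Whether a map is exactly the time-one map of a flow is a classical question. Li, Llibre and Zhang \cite{LLZ} (see also \cite{Zhang}) proved that it is, near a hyperbolic fixed point of a $C^\infty$ diffeomorphism, if the derivative there has a real logarithm with no \emph{weak resonance}, that is, no relation of the form \eqref{eq:res} below. Obstructions caused by weak resonances are studied in \cite{Zhang,Ribon}.

\subsection{Our Contribution}

We expand in the displacement per step, and keep the dependence on $h\nabla^2\Phi$ exact. This gives the following results.

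\begin{itemize}
\item For every $N\ge1$ there is an autonomous second order equation that approximates \eqref{eq:scheme} to $\Bigo(h^{N+1})$, transient included, for every $a\ge0$ (Theorem \ref{thm:order}). One estimate covers fixed momentum, the scaling $1-\lambda\sim\sqrt h$, and all regimes between them. For fixed $\lambda$ and convex $\Phi$ the bound holds for all time, with no need for strong convexity or for a minimizer.

\item The same equations are accurate at learning rates that are not small, up to a threshold $s_*$ which we compute for HB and NAG (Theorems \ref{thm:threshold} and \ref{thm:large}). In this range they answer the question of \cite{KS}.

\item Below the threshold the method is exactly a smooth flow on the basin of attraction of its nondegenerate minimizers, which need not be isolated. For HB the flow is damped Hamiltonian (Theorem \ref{thm:exact}). Above the threshold there may be no such flow (Theorem \ref{thm:sharp}).
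\end{itemize}

Arbitrary order for small $h$ is not new in itself, as explained above. The new features of the first item are the autonomous second order form and the two kinds of uniformity. The idea of taking a logarithm of a function of the Hessian comes from \cite{Rosca,CS}. The resonance condition is that of \cite{LLZ}, and the removal of a flat error by iterating a contraction goes back to Sternberg \cite{Sternberg}. Near an \emph{isolated} minimizer, local existence of a flow would follow from \cite{LLZ} and our Theorem \ref{thm:threshold}. Manifolds of minimizers give non-hyperbolic fixed points, so we give a direct proof that covers both cases.

Sections \ref{sec:order}, \ref{sec:large} and \ref{sec:exact} treat the three items in turn, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. We set
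\[
V=h\Phi,\qquad \bl=(1-\lambda)^{-1},\qquad \gamma=-\log\lambda .
\]
The time $\tau$ counts iterations and $t=h\tau$. Primes denote $d/d\tau$ and dots denote $d/dt$. Constants may depend on $d$ and $a$ throughout. Scalar functions are applied to symmetric matrices through their eigenvalues.

For $V(u)=su^2/2$, the characteristic polynomial of \eqref{eq:scheme} is
\[
\chi_s(\mu)=\mu^2-\bigl(1+\lambda-(1+a)s\bigr)\mu+\lambda-as .
\]
Let $\mu_\pm(s)$ be its roots, and let $J$ be the open set of $s\in\R$ for which neither root lies in $(-\infty,0]$. For $s\in J$, with $\Log$ the principal logarithm, put
\[
\zeta_\pm=\Log\mu_\pm,\qquad \Gamma(s)=-\log(\lambda-as),\qquad
K(s)=\frac{\Log\mu_+}{\mu_+-1}\cdot\frac{\Log\mu_-}{\mu_--1},
\]
where a quotient equals $1$ at $\mu=1$. These definitions make sense for all $\lambda>0$. Since $K$ is a symmetric holomorphic function of the roots, it is real analytic in $(\lambda,s)$. From $\mu_+\mu_-=\lambda-as$ and $\chi_s(1)=s$ we get
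\begin{equation}\label{eq:factor}
\zeta^2+\Gamma(s)\zeta+sK(s)=(\zeta-\zeta_+)(\zeta-\zeta_-).
\end{equation}
At $s=0$ the roots are $1$ and $\lambda$. Thus $\Gamma(0)=\gamma$, and $K(0)=\gamma\bl$ if $\lambda\neq1$.

\begin{assumption}\label{ass:bounded}
$N\ge1$, and $\Phi\in C^{N+2}(\R^d;\R)$ has bounded derivatives of orders $1,\dots,N+2$.
\end{assumption}

For $N=1$ this is the standing assumption of \cite{KS}. We use it only in Section \ref{sec:order}.

\section{Modified Equations of Every Order}\label{sec:order}

Subsection \ref{ssec:main1} introduces the equations and states the error bounds, which are proved in Appendix A. Subsection \ref{ssec:int1} explains the construction, and Subsection \ref{ssec:ill1} compares it with \eqref{eq:KS}.

\subsection{Main Result}\label{ssec:main1}

\begin{definition}
A set $S\subset J$ is \emph{$N$-admissible} if there is no relation
\begin{equation}\label{eq:res}
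\zeta_1+\dots+\zeta_k-\zeta_0\in2\pi i\,(\Z\setminus\{0\}),\qquad \zeta_0,\dots,\zeta_k\in\{\zeta_\pm(s):s\in S\},
\end{equation}
with $2\le k\le N$. It is \emph{admissible} if this holds for every $N$. We write $\Omega_N$ for the set of pairs $(\lambda,H)$ such that $\lambda>0$ and $H$ is a symmetric matrix with $N$-admissible spectrum.
\end{definition}

The set $\Omega_N$ is open. It contains $(\lambda,0)$ for every $\lambda>0$, because $\zeta_\pm(0)$ are real. Our equations are
\begin{equation}\label{eq:EN}\tag{$E_N$}
u''+\Gamma(\nabla^2V)\,u'+K(\nabla^2V)\,\nabla V=\sum_{k=2}^N G_k\bigl(u',\nabla V;\lambda,\nabla^2V,D^3V,\dots,D^{k+1}V\bigr),
\end{equation}
with all derivatives of $V$ evaluated at $u$. The function $G_k$ is a homogeneous polynomial of degree $k$ in its first two arguments. It does not depend on $V$ or $N$, and it is constructed in Lemma \ref{lem:defect}. For $N=1$ the right-hand side is zero, and in the time $t$ the equation reads
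\begin{equation}\label{eq:E1}
h\ddot u-\log\bigl(\lambda I-ah\nabla^2\Phi(u)\bigr)\dot u+K\bigl(h\nabla^2\Phi(u)\bigr)\nabla\Phi(u)=0 .
\end{equation}

\begin{theorem}\label{thm:order}
Let Assumption \ref{ass:bounded} hold. Fix $a\ge0$ and $R>0$, and put
\[
\sigma=\frac{h}{1-\lambda+\sqrt h}.
\]
Let $\su_n$ satisfy \eqref{eq:scheme}, with $|\su_1-\su_0|\le R\sigma$.
\begin{enumerate}
\item[(i)] For $\lambda_0\in(0,1)$ and $T>0$ there are $h_0,C>0$ such that, for all $h\le h_0$ and all $\lambda\in[\lambda_0,1]$, equation \eqref{eq:EN} has a solution with $u(0)=\su_0$, $u(1)=\su_1$ and
\[
\sup_{0\le n\sigma\le T}|u(n)-\su_n|\le C\sigma^{N+1}.
\]
\item[(ii)] Fix $\lambda\in(0,1)$ and let $\Phi$ be convex and bounded below. There are $h_0,C>0$ such that, for $h\le h_0$, this solution exists for all $\tau\ge0$ and
\[
\sup_{n\ge0}|u(n)-\su_n|\le C\bigl(1+\Phi(\su_0)-\inf\Phi\bigr)h^{N+1}.
\]
\end{enumerate}
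The constants do not depend on the initial data, and they depend on $\Phi$ only through the bounds in Assumption \ref{ass:bounded}.
\end{theorem}

For fixed $\lambda<1$ we have $\sigma\asymp h$, and for $1-\lambda=\Bigo(\sqrt h)$ we have $\sigma\asymp\sqrt h$. The usual start is covered, since $h\le2\sigma$ when $h\le1$. Expanding the coefficients of \eqref{eq:E1} gives an elementary replacement for \eqref{eq:KS}.

\begin{corollary}\label{cor:explicit}
Let Assumption \ref{ass:bounded} hold with $N=1$. Fix $\lambda\in(0,1)$, $a\ge0$ and $T>0$, and use the usual start. Let $u(t)$ solve
\begin{equation}\label{eq:explicit}
\begin{gathered}
h\ddot u+\Bigl(\gamma I+\frac{ha}{\lambda}\nabla^2\Phi(u)\Bigr)\dot u+\gamma\bl\,\nabla\Bigl(\Phi+\frac{hc_1}{2}|\nabla\Phi|^2\Bigr)(u)=0,\\
u(0)=\su_0,\qquad \dot u(0)=-\bl(1-\gamma\lambda\bl)\nabla\Phi(\su_0),
\end{gathered}
\end{equation}
where $c_1=\frac{\bl}{2}+(\lambda\bl-a)\bigl(\bl-\frac1{\lambda\gamma}\bigr)$. Then $\sup_{0\le nh\le T}|u(nh)-\su_n|\le Ch^2$ for small $h$.
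\end{corollary}

\subsection{Intuition}\label{ssec:int1}

During the transient the velocity changes by a fixed fraction in each step, so a Taylor expansion in time has no small parameter. The vector
\[
y(\tau)=\bigl(u'(\tau),\nabla V(u(\tau))\bigr)
\]
is small, however, and we expand in it. By \eqref{eq:factor}, the linear terms of \eqref{eq:EN} reproduce both characteristic roots of the method. Each $G_k$ is then chosen to cancel the terms of degree $k$ in the defect
\[
\cD[u]=u(1)-(1+\lambda)u(0)+\lambda u(-1)+\nabla V\bigl((1+a)u(0)-au(-1)\bigr).
\]
This is possible unless a product of $k$ modes agrees with another mode at all integer times and differs from it in between. That is the meaning of \eqref{eq:res}.

\begin{lemma}\label{lem:defect}
There are $\R^d$-valued functions $G_k(v,g;\lambda,H,\Theta)$, $k\ge2$, where $\Theta=(\Theta_3,\dots,\Theta_{k+1})$ is a list of symmetric tensors, with the following properties. Each $G_k$ is a homogeneous polynomial of degree $k$ in $y=(v,g)$. Its coefficients are smooth for $(\lambda,H)\in\Omega_k$ and all $\Theta$, and they vanish at $\Theta=0$.

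Moreover, for $N\ge1$, $B>0$ and compact $\cK\subset\Omega_N$, there are $\delta_1,C>0$ such that the following holds. Let $V\in C^{N+2}$, $g=\nabla V(u_0)$ and $H=\nabla^2V(u_0)$. Suppose that $(\lambda,H)\in\cK$, that $|y|\le\delta_1$, and that $\|D^jV\|\le\varepsilon\le B$ on the unit ball about $u_0$ for $3\le j\le N+2$. Then the solution of \eqref{eq:EN} with $u(0)=u_0$ and $u'(0)=v$ exists on $[-1,1]$, and
\begin{enumerate}
\item[(a)] $|u(\tau)-u_0|+|y(\tau)|\le C|y|$;
\item[(b)] $|u(\pm1)-u_0-b_\pm v|\le C(|g|+|y|^2)$, for matrices $b_\pm=b_\pm(\lambda,H)$ with $\|b_\pm^{-1}\|\le C$;
\item[(c)] $|\cD[u]|\le C\varepsilon|y|^{N+1}$.
\end{enumerate}
\end{lemma}

The lemma does not require $H$ to be small. The next two sections rest on this fact.

\subsection{Illustration}\label{ssec:ill1}

Let $\nabla V\equiv g$ be constant. With the usual start, the iterates are the values at integer times of
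\begin{equation}\label{eq:linear}
u(\tau)=\su_0-\bl\bigl(\tau-\lambda\bl(1-\lambda^\tau)\bigr)g,
\end{equation}
which solves $u''+\gamma u'+\gamma\bl g=0$. For HB, the transient of \eqref{eq:KS} decays by the factor $\exp(-2(1-\lambda)/(1+\lambda))\ne\lambda$ per step. This causes an error of order $h$ for any initial velocity. When it is normalized like \eqref{eq:KS}, equation \eqref{eq:explicit} has mass $h(1-\lambda)/\gamma$ in place of $h(1+\lambda)/2$. The logarithmic mean of $1$ and $\lambda$ thus replaces their arithmetic mean.

\section{Large Learning Rates}\label{sec:large}

We now fix $\lambda\in(0,1)$ and allow $h\nabla^2\Phi$ to be of order one. The proofs are in Appendix B.

\subsection{Main Result}

Define
\[
s_*=\sup\{s\ge0:[0,s]\text{ is admissible}\}.
\]
For every $a\ge0$ we have $s_*>0$, since both roots are real and positive when $s$ is small.

\begin{theorem}\label{thm:threshold}
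For HB, $s_*=(1+\sqrt\lambda)^2$. For NAG,
\[
s_*=1-\frac{4\lambda}{(1+\lambda)^2}\cos^2\theta_*,
\]
where $\theta_*$ is the unique solution in $(0,\pi/2)$ of
\begin{equation}\label{eq:theta}
\cos\theta=\max_{k\in\Z,\ k\ge4}\Bigl(\frac{2\lambda}{1+\lambda}\Bigr)^{k-1}\cos^k\Bigl(\frac{2\pi-\theta}{k}\Bigr).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:large}
Fix $\lambda\in(0,1)$, $a\ge0$, $N\ge1$, $s\in(0,s_*)$ and $B,T>0$. There are $\delta_0,C>0$ with the following property. Let $V=h\Phi\in C^{N+2}$ and $\nu\ge0$ satisfy, on $\R^d$,
\[
-\nu I\le\nabla^2V\le sI,\qquad \|D^jV\|\le\varepsilon\le B\quad(3\le j\le N+2).
\]
Let $n\ge1$, and suppose that the iterates satisfy $|\su_{j+1}-\su_j|+|\nabla V(\su_j)|\le\delta$ for $0\le j\le n$. If
\[
n(\nu+\varepsilon\delta)\le T\qquad\text{and}\qquad\max\{\nu,\ \delta,\ n\varepsilon\delta^N\}\le\delta_0,
\]
then \eqref{eq:EN} has a solution on $[0,n]$ with $u(0)=\su_0$, $u(1)=\su_1$ and
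\[
\max_{0\le j\le n}|u(j)-\su_j|\le Cn\varepsilon\delta^{N+1}\le CT\delta^N .
\]
\end{theorem}

In the setting of \cite{KS}, all of $\nu,\varepsilon,\delta$ are of order $h$, and we recover the bound $\Bigo(h^{N+1})$ over $\Bigo(1/h)$ steps. In general the positive curvature may be as large as $s/h$, and the iterates may oscillate with a period of a few steps. For convex quadratics the error is zero.

\subsection{Intuition}

A relation \eqref{eq:res} requires phases that add up to a nonzero multiple of $2\pi$, and it also requires matching decay rates. All oscillating modes of HB have modulus $\sqrt\lambda$, and no mode has modulus below $\lambda$. So at most two oscillating modes can take part, and two phases cannot reach $2\pi$.

NAG has the curvature-dependent friction $\gamma I-\log(I-h\nabla^2\Phi)$, as \eqref{eq:E1} shows. Its stiff modes decay very quickly, and a product of many slow oscillations can match one of them. This first happens at $s_*$, before the linear theory breaks down at $s=1$.

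\subsection{Illustration}

Let $s_c$ be the value of $s$ at which the roots first collide. It equals $(1-\sqrt\lambda)^2$ for HB and $(1-\lambda)^2/(1+\lambda)^2$ for NAG. For $V=su^2/2$ with $s_c<s<s_*$, every nonzero orbit changes sign infinitely often. Hence no real autonomous scalar first order equation reproduces it. For $\lambda=0.9$ the relevant values of $h\|\nabla^2\Phi\|$ are approximately as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $s_c$ & $s_*$ & limit of linear stability\\\hline
HB & $0.0026$ & $3.797$ & $3.8$\\
NAG & $0.0028$ & $0.958$ & $1.357$
\end{tabular}
\end{center}

\section{Exact Flows}\label{sec:exact}

Near minimizers, the equations \eqref{eq:EN} are truncations of an equation that has no error. The results of this section are proved in Appendices C and D.

\subsection{Main Result}

In the variables $(q,p)=(\su_n,\su_n-\su_{n-1})$, one step of \eqref{eq:scheme} is the map
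\[
F(q,p)=(q+p^+,p^+),\qquad p^+=\lambda p-\nabla V(q+ap).
\]
The usual start corresponds to the state $(\su_0,0)$.

\begin{assumption}\label{ass:smooth}
$\lambda\in(0,1)$, $V=h\Phi\in C^\infty(\R^d;\R)$, and $a\nabla^2V\le\lambda'I$ on $\R^d$ for some $\lambda'<\lambda$.
\end{assumption}

The last condition always holds for HB. For NAG it says that $h\nabla^2\Phi$ is uniformly less than $I$. It makes $p\mapsto p^+$ strongly monotone for each $q$, so $F$ is a diffeomorphism of $\R^{2d}$.

Let $\cM$ be the set of critical points $u_*$ of $\Phi$ such that
\begin{itemize}
\item the eigenvalues of $h\nabla^2\Phi(u_*)$ lie in $[0,s_*)$, and
\item near $u_*$ the critical set is a smooth submanifold whose tangent space at $u_*$ is $\ker\nabla^2\Phi(u_*)$.
\end{itemize}
The second requirement is the Morse--Bott condition. It holds when the Hessian is positive definite, and at local minimizers it is equivalent to a local Polyak--\L ojasiewicz inequality \cite{RB}. Put
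\[
Z=\cM\times\{0\},\qquad \cB=\{z\in\R^{2d}:F^n(z)\text{ converges to a point of }Z\}.
\]

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass:smooth} hold. Then $\cB$ is open, and the following statements hold.
\begin{enumerate}
\item[(i)] There is a unique complete $C^\infty$ vector field $X$ on $\cB$ whose time-one map is $F$ and which satisfies $X=0$ and $DX=\Log DF$ on $Z$. Thus, for every initial state in $\cB$, the solution of $(q,p)'=X(q,p)$ satisfies
\[
q(n)=\su_n\qquad\text{for all }n\ge0 .
\]
\item[(ii)] Near each point of $Z$, the pair $(q,q')$ is a system of coordinates. In these coordinates the flow is a second order equation that differs from \eqref{eq:EN} by $\Bigo\bigl((|q'|+|\nabla V(q)|)^{N+1}\bigr)$, for every $N$.
\item[(iii)] For HB there is a function $\cH\in C^\infty(\cB;\R)$ such that the flow is
\[
q'=\nabla_p\cH(q,p),\qquad p'=-\nabla_q\cH(q,p)-\gamma p .
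\]
\end{enumerate}
\end{theorem}

The curvature bound $s_*$ is imposed only at the limit point. For HB, nothing beyond smoothness is assumed about the landscape that the iterates cross on the way there. In two standard situations the theorem covers all, or almost all, initial states.

\begin{corollary}\label{cor:global}
Let $\lambda\in(0,1)$, $\Phi\in C^\infty$ and $\|\nabla^2\Phi\|\le L$, with $hL<s_*$.
\begin{enumerate}
\item[(i)] For NAG and strongly convex $\Phi$, we have $\cB=\R^{2d}$.
\item[(ii)] For HB, if $\Phi$ is coercive with nondegenerate critical points and $hL<2(1-\lambda)$, then $\R^{2d}\setminus\cB$ has measure zero.
\end{enumerate}
\end{corollary}

The threshold cannot be raised, and $\cB$ cannot in general be replaced by the whole space.

\begin{theorem}\label{thm:sharp}
Let $\lambda\in(0,1)$. In each of the following cases there is $V\in C^\infty$, with a nondegenerate critical point at $0$ and with $\|\nabla^2V\|\le s$ everywhere, such that $F$ does not agree near $(0,0)$ with the time-one map of any $C^\infty$ vector field.
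\begin{enumerate}
\item[(i)] The method is HB or NAG, and $s>s_*$. Here $V$ is strongly convex and $(0,0)$ is attracting. One can take $d=1$ for HB and $d=5$ for NAG.
\item[(ii)] The method is HB, and $s>(1-\sqrt\lambda)^2$. Here $0$ is a saddle point and $d=3$.
\end{enumerate}
\end{theorem}

In particular, NAG is the time-one map of a smooth flow for every smooth strongly convex objective with $L$-Lipschitz gradient if $hL<s_*$, and this statement is false if $hL>s_*$.

\subsection{Intuition}

The series $\sum_kG_k$ need not converge, but it is the Taylor series along $Z$ of a smooth function. This gives a vector field $Y$ whose time-one map agrees with $F$ to infinite order on $Z$. An exact field must be invariant under $F$, which suggests the formula
\[
X(z)=\lim_{n\to\infty}DF^n(z)^{-1}\,Y\bigl(F^n(z)\bigr).
\]
The first factor grows at most exponentially. The orbit approaches $Z$ exponentially, so the failure of $Y$ to be invariant decays along it faster than any exponential. Hence the limit exists.

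\section{Conclusion}\label{sec:conc}

The first order accuracy of \eqref{eq:KS} comes from its coefficients, and is not a limitation of second order models. Once both characteristic roots are matched, autonomous equations describe momentum methods to every order and at large learning rates. On basins of attraction there is an exact flow, up to a sharp threshold.

Our results are deterministic, and we have not tracked the dependence of the constants on $d$. Theorem \ref{thm:exact} is a statement for each fixed $h$, and we do not claim bounds on $X$ that are uniform as $h\to0$. The quantitative statements are Theorems \ref{thm:order} and \ref{thm:large}.

\appendix

\section*{Appendix A}

We first record two facts that are used here and in Appendix B.

\emph{Initial data.} In the setting of Lemma \ref{lem:defect}, let $u_0=\su_0$ and $|\su_1-\su_0|+|g|\le\delta$. By (b), the continuous map $v\mapsto v-b_+^{-1}(u(1)-\su_1)$ takes values of size at most $C(\delta+|v|^2)$. For small $\delta$ it therefore maps the ball $|v|\le2C\delta$ into itself. By Brouwer's theorem there is a solution of \eqref{eq:EN} with
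\begin{equation}\label{eq:start}
u(0)=\su_0,\qquad u(1)=\su_1,\qquad |y(0)|\le C_0\delta .
\end{equation}

\emph{Error equation.} Put $e_n=u(n)-\su_n$ and $d_n=\cD[u(n+\cdot)]$. For $n\ge1$,
\begin{equation}\label{eq:error}
e_{n+1}-e_n=\lambda(e_n-e_{n-1})-M_n\bigl((1+a)e_n-ae_{n-1}\bigr)+d_n .
\end{equation}
Here $M_n$ is the average of $\nabla^2V$ over the segment from $(1+a)\su_n-a\su_{n-1}$ to $(1+a)u(n)-au(n-1)$.

\begin{proof}[Proof of Theorem \ref{thm:order}]
(i) For small $r$, the compact set $\cK=[\lambda_0,1]\times\{\|H\|\le r\}$ lies in $\Omega_N$. So for small $h$, Lemma \ref{lem:defect} applies at every base point, with $\varepsilon=\Bigo(h)$. The $G_k$ vanish at $\Theta=0$. Hence, as long as $|u'|\le1$, equation \eqref{eq:EN} has the form
\begin{equation}\label{eq:pert}
u''=-\gamma u'-K(0)\nabla V(u)+\Bigo(h|y|).
\end{equation}

Let $\Lambda=\min\{T/\sigma+1,(1-\lambda)^{-1}\}$. We claim that $h\Lambda\le C\sigma$. If $1-\lambda\ge\sqrt h$, then $h/(1-\lambda)\le2\sigma$. Otherwise $\sqrt h/2\le\sigma\le1$, and $h(T/\sigma+1)\le4(T+1)\sigma$. This proves the claim.

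Take the solution \eqref{eq:start}, with $\delta=\Bigo(\sigma)$. Since $\gamma\ge1-\lambda$ and $|\nabla V|\le Ch$, variation of constants in \eqref{eq:pert} gives
\[
|u'(\tau)|\le|u'(0)|+Ch\Lambda\le C\sigma,\qquad 0\le\tau\le T/\sigma+1 .
\]
Since $\sigma\le\sqrt h$, the condition $|u'|\le1$ persists for small $h$, and the solution exists on this interval. Lemma \ref{lem:defect}(c) now gives $|d_n|\le Ch\sigma^{N+1}$.

Put $r_0=e_1$, and $r_j=d_j-M_j((1+a)e_j-ae_{j-1})$ for $j\ge1$. Since $e_0=0$, equation \eqref{eq:error} gives
\[
e_{n+1}=\sum_{j=0}^n(1+\lambda+\dots+\lambda^{n-j})\,r_j .
\]
For $n\sigma\le T$ each weight is at most $\Lambda$. Also $\|M_j\|\le Ch$. So $E_n=\max_{j\le n}|e_j|$ satisfies
\begin{equation}\label{eq:gronwall}
E_{n+1}\le\Lambda|e_1|+C\sigma\sum_{j=1}^n\bigl(E_j+\sigma^{N+1}\bigr).
\end{equation}
As $e_1=0$, the discrete Gr\"onwall lemma proves (i).

(ii) For fixed $\lambda<1$, the bound on $u'$ holds for all $\tau\ge0$ with $\Lambda=\bl$. So the solution is global and $|y|\le Ch$. Put $z=\gamma u'+K(0)\nabla V(u)$. By \eqref{eq:pert},
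\[
u''=-z+\Bigo(h|y|),\qquad z'=-\gamma z+\Bigo(h|y|).
\]
For small $h$, the nonnegative function $W=K(0)(V(u)-\inf V)+\frac12|u'|^2+\frac12|z|^2$ therefore satisfies
\[
W'=-\gamma\bigl(|u'|^2+|z|^2\bigr)+\Bigo(h|y|^2)\le-|y|^2/C .
\]
Write $P=1+\Phi(\su_0)-\inf\Phi$. Then $W(0)\le CPh$, so $\int_0^\infty|y|^2d\tau\le CPh$. Since $|y'|\le C|y|$, it follows that $\sum_n|y(n)|^2\le CPh$. By Lemma \ref{lem:defect}(c),
\begin{equation}\label{eq:sumd}
\sum_{n\ge1}|d_n|\le Ch\cdot h^{N-1}\sum_n|y(n)|^2\le CPh^{N+1}.
\end{equation}

It remains to show that errors are not amplified. Put
\[
\eta=e_n-e_{n-1},\qquad \xi=e_n+\lambda\bl\eta,\qquad w=\xi-(\lambda\bl-a)\eta,\qquad m=M_nw .
\]
Without $d_n$, one step of \eqref{eq:error} is $\xi^+=\xi-\bl m$, $\eta^+=\lambda\eta-m$. By convexity $0\le M_n\le hLI$, where $L$ bounds $\|\nabla^2\Phi\|$. So $\langle m,w\rangle\ge|m|^2/(hL)$, and
\[
|\xi^+|^2+|\eta^+|^2-|\xi|^2-|\eta|^2\le-\Bigl(\frac{2\bl}{hL}-\bl^2-1\Bigr)|m|^2+C|m||\eta|-(1-\lambda^2)|\eta|^2 .
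\]
The right-hand side is nonpositive for small $h$. Hence $|(\xi,\eta)|$ grows by at most $C|d_n|$ in step $n$. It is zero at $n=1$, so \eqref{eq:sumd} proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
At $s=0$, the roots $1$ and $\lambda$ have derivatives $-\bl$ and $\lambda\bl-a$ with respect to $s$. The logarithmic derivative of $\Log\mu/(\mu-1)$ equals $-1/2$ at $1$ and $\bl-1/(\lambda\gamma)$ at $\lambda$. Thus
\[
K(s)=\gamma\bl(1+c_1s)+\Bigo(s^2),\qquad \Gamma(s)=\gamma+as/\lambda+\Bigo(s^2).
\]
In the time $\tau$, equation \eqref{eq:explicit} therefore differs from $(E_1)$ by $\Bigo(h^2|y|)$. In particular it has the form \eqref{eq:pert}, so $|y|\le Ch$.

Compare $u$ on $[n-1,n+1]$ with the solution of $(E_1)$ that has the same data at $n$. The two differ by $\Bigo(h^3)$, so $d_n=\Bigo(h^3)$. Comparison with \eqref{eq:linear} on $[0,1]$, with $g=\nabla V(\su_0)$, gives $e_1=\Bigo(h^2)$. Now apply \eqref{eq:gronwall}.
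\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
Take $u_0=0$. Steps 1 and 2 hold for any choice of homogeneous polynomials $G_2,\dots,G_N$ with smooth coefficients.

\emph{Step 1: parts (a) and (b).} Write \eqref{eq:EN} as $u''=G(u,u')$. On a ball of fixed radius about $(0,0)$, the function $G$ is defined and $C^1$, with bounded derivative, and $G(0,0)=\Bigo(|g|)$. Gr\"onwall's lemma gives existence and (a). Differentiating $y(\tau)$ and using (a), we find
\begin{equation}\label{eq:ylin}
y(\tau)=e^{\tau A}y+\Bigo(|y|^2),\qquad A=\begin{pmatrix}-\Gamma(H)&-K(H)\\ H&0\end{pmatrix}.
\end{equation}
By \eqref{eq:factor}, the eigenvalues of $A$ are the $\zeta_\pm(s)$ with $s$ in the spectrum of $H$.

Integrating the first component of \eqref{eq:ylin} gives the estimate in (b). On the eigenspace of $H$ with eigenvalue $s$, the matrix $b_\pm$ is multiplication by
\[
\frac{e^{\tau\zeta_+}-e^{\tau\zeta_-}}{\zeta_+-\zeta_-}\quad\text{at }\tau=\pm1,
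\]
understood as a limit when $\zeta_+=\zeta_-$. This number is nonzero because $|\operatorname{Im}(\zeta_+-\zeta_-)|<2\pi$. Compactness of $\cK$ then bounds $b_\pm^{-1}$.

\emph{Step 2: reduction to polynomials.} Let $\tilde V$ be the Taylor polynomial of $V$ of degree $N+1$ at $0$. In the region $|u|+|u'|\le C|y|$ we have
\[
\|D^j(V-\tilde V)(u)\|\le C\varepsilon|y|^{N+2-j},\qquad 1\le j\le N+1 .
\]
For $1\le k\le N$, the term of degree $k$ in \eqref{eq:EN} is Lipschitz in $\nabla V$. As a function of $\nabla^2V,\dots,D^{k+1}V$, it has Lipschitz constant $\Bigo(|y|^k)$. So replacing $V$ by $\tilde V$ changes $G$ by $\Bigo(\varepsilon|y|^{N+1})$. By Gr\"onwall's lemma, the solution and its defect also change by $\Bigo(\varepsilon|y|^{N+1})$. It is therefore enough to prove (c) for
\begin{equation}\label{eq:poly}
V(u)=\langle g,u\rangle+\tfrac12\langle u,Hu\rangle+\sum_{j=3}^{N+1}\frac1{j!}\Theta_j[u,\dots,u],
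\end{equation}
with $\|\Theta\|$ in place of $\varepsilon$.

\emph{Step 3: the case $N=1$.} Now $V$ is quadratic. In an eigenbasis of $H$, equation $(E_1)$ splits into scalar equations
\[
u''+\Gamma(s)u'+K(s)(g+su)=0 .
\]
If $s\ne0$, then $u+g/s$ is a combination of $e^{\tau\zeta_+}$ and $e^{\tau\zeta_-}$. At a double root it is a combination of $e^{\tau\zeta_+}$ and $\tau e^{\tau\zeta_+}$. These functions satisfy the recursion with characteristic polynomial $\chi_s$, so the defect is zero. The case $s=0$ follows by continuity.

\emph{Step 4: induction.} Let $N\ge2$. Suppose that $G_2,\dots,G_{N-1}$ have been constructed and that (c) holds for $N-1$. For the potential \eqref{eq:poly}, let $\Delta_{N-1}$ be the defect of the solution of $(E_{N-1})$. It is a smooth function of $(y,\lambda,H,\Theta)$ near $y=0$, and it is $\Bigo(\|\Theta\||y|^N)$. Let $R_N$ be its Taylor term of degree $N$ in $y$. The coefficients of $R_N$ are smooth and vanish at $\Theta=0$.

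Now add a term $G_N$ to the equation, and let $\Delta_N$ be the new defect. The solution changes by $\Bigo(|y|^N)$. Along the solution, the derivative of $G$ in $(u,u')$ is $(-K(H)H,-\Gamma(H))+\Bigo(|y|)$. By \eqref{eq:ylin}, the change in the solution is therefore $x+\Bigo(|y|^{N+1})$, where
\[
x''+\Gamma(H)x'+K(H)Hx=G_N(e^{\tau A}y;\lambda,H,\Theta),\qquad x(0)=x'(0)=0 .
\]
It follows that
\[
\Delta_N=R_N+\cL G_N+\Bigo(|y|^{N+1}),\qquad \cL G_N:=x(1)+(\lambda I-aH)x(-1).
\]
Here $\cL$ is a linear operator on the $\R^d$-valued homogeneous polynomials of degree $N$ in $y$. It depends smoothly on $(\lambda,H)$.

We claim that $\cL$ is invertible on $\Omega_N$. In an eigenbasis of $H$ it acts separately on each component. Fix a component, with eigenvalue $s$. For $\zeta\in\mathbb C$, let $x$ solve $x''+\Gamma(s)x'+sK(s)x=e^{\tau\zeta}$ with zero data, and put
\[
m_s(\zeta)=x(1)-\bigl(1+\lambda-(1+a)s\bigr)x(0)+(\lambda-as)x(-1).
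\]
This is an entire function of $\zeta$. By Step 3, the expression on the right vanishes on solutions of the homogeneous equation. We may therefore evaluate it on the exponential particular solution, which gives
\[
m_s(\zeta)=e^{-\zeta}\,\frac{e^\zeta-e^{\zeta_+}}{\zeta-\zeta_+}\cdot\frac{e^\zeta-e^{\zeta_-}}{\zeta-\zeta_-}.
\]
The zeros of $m_s$ are the points of $\zeta_\pm(s)+2\pi i(\Z\setminus\{0\})$.

On scalar homogeneous polynomials of degree $N$, define $(\mathcal AP)(y)=DP(y)Ay$. Then $P(e^{\tau A}y)=(e^{\tau\mathcal A}P)(y)$. By variation of constants, $\cL$ acts on the chosen component as $m_s(\mathcal A)$. Putting $A$ in triangular form shows that the eigenvalues of $\mathcal A$ are the sums of $N$ eigenvalues of $A$. On $\Omega_N$ no such sum is a zero of $m_s$. This proves the claim.

Define $G_N=-\cL^{-1}R_N$. Its coefficients are smooth and vanish at $\Theta=0$. The smooth function $\Delta_N$ now has no Taylor terms of degree at most $N$ in $y$. It also vanishes identically at $\Theta=0$, where \eqref{eq:EN} reduces to the equation of Step 3. Taylor's theorem gives $|\Delta_N|\le C\|\Theta\||y|^{N+1}$, uniformly on compact sets of parameters. By Step 2, this proves (c).
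\end{proof}

\section*{Appendix B}

We shall use the fact that
\begin{equation}\label{eq:stable}
|\mu_\pm(s)|<1\qquad\text{for } s\in J,\ s>0 .
\end{equation}
Indeed $\mu_+\mu_-=\lambda-as\in(0,1)$, which settles the case of nonreal roots. Real roots are positive, and they lie on the same side of $1$ because $\chi_s(1)=s>0$. Since their product is less than $1$, both are less than $1$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Suppose that \eqref{eq:res} holds for a set $S\subset J\cap[0,\infty)$. Write $\mu_j=e^{\zeta_j}$, and let $l$ be the number of nonreal terms among $\zeta_1,\dots,\zeta_k$. Then $|\mu_0|=|\mu_1|\cdots|\mu_k|$, and every factor is at most $1$.

\emph{HB.} The roots have product $\lambda$ and sum $1+\lambda-s$, so $J=(-\infty,(1+\sqrt\lambda)^2)$. For $s\ge0$ in $J$, real roots lie in $[\lambda,1]$ and nonreal roots have modulus $\sqrt\lambda$. Thus $|\mu_0|\le\lambda^{l/2}$. If $\mu_0$ is real, then $l\le2$. If it is not, then $l\le1$. In both cases at most two terms of \eqref{eq:res} are nonreal. Each has imaginary part in $(-\pi,\pi)$, so \eqref{eq:res} is impossible. Hence $s_*=(1+\sqrt\lambda)^2$.

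\emph{NAG.} The roots have sum $(1+\lambda)(1-s)$ and product $\lambda(1-s)$, so $J=(-\infty,1)$. Put $c=2\lambda/(1+\lambda)$, and note that $c^2<\lambda$. For $0\le s\le s_c$ the roots are real. They lie in $[\lambda,1]$, because they lie in $(0,1]$ and $1/\mu_++1/\mu_-=1+1/\lambda$. On this interval the larger root moves continuously from $1$ to $c$. The interval $(s_c,1)$ is parametrized by the increasing function
\begin{equation}\label{eq:circle}
s(\theta)=1-\frac{4\lambda\cos^2\theta}{(1+\lambda)^2},\quad 0<\theta<\frac\pi2,\qquad\text{and then}\qquad \mu_\pm=c\cos\theta\,e^{\pm i\theta}.
\end{equation}

Let $Q(\theta)$ be the right-hand side of \eqref{eq:theta}. Its terms tend to zero uniformly as $k\to\infty$. So $Q$ is continuous on $[0,\pi/2]$. It is also nondecreasing, with values in $(0,1)$. Hence $\theta_*$ exists and is unique, and $\cos\theta-Q(\theta)$ is positive for $\theta<\theta_*$ and negative for $\theta>\theta_*$.

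Let $S=[0,s]$ with $s<s(\theta_*)$. Put $\theta_0=|\operatorname{Im}\zeta_0|<\theta_*$, and let $\theta_1,\dots,\theta_l\in(0,\pi/2)$ be the absolute imaginary parts of the other nonreal terms. Then
\[
\theta_1+\dots+\theta_l\ge2\pi-\theta_0>3\pi/2,
\]
so $l\ge4$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,
\[
|\mu_0|\le c^l\prod_{j=1}^l\cos\theta_j\le c^l\cos^l\Bigl(\frac{2\pi-\theta_0}{l}\Bigr)\le cQ(\theta_0)<c\cos\theta_0 .
\]
If $\mu_0$ is nonreal, this contradicts \eqref{eq:circle}. If it is real, then $\lambda\le\mu_0\le c^4<\lambda$, which is also impossible. So $s_*\ge s(\theta_*)$.

Conversely, let $\theta_0\in(\theta_*,\pi/2)$. There is $k\ge4$ such that $\cos\theta_0<c^{k-1}\cos^k\theta_1$, where $\theta_1=(2\pi-\theta_0)/k$. Put $\theta_2=\theta_0/k$. Then $0<\theta_2<\theta_1<\theta_0$. Define the roots
\[
\mu_0=c\cos\theta_0\,e^{i\theta_0},\qquad \mu_1=c\cos\theta_1\,e^{-i\theta_1},\qquad \mu_2=c\cos\theta_2\,e^{i\theta_2}.
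\]
The quotients $\mu_0/\mu_1^k$ and $\mu_0/\mu_2^k$ are distinct numbers in $(0,1)$. For large $m$, their positive $m$-th roots $\mu_3,\mu_4$ lie in $(c,1)$. These are therefore characteristic roots for two distinct values $s_3,s_4\in(0,s_c)$. We have obtained
\begin{equation}\label{eq:double}
\mu_0=\mu_1^k\mu_3^m=\mu_2^k\mu_4^m .
\end{equation}
In particular $k\Log\mu_1+m\Log\mu_3-\Log\mu_0=-2\pi i$. So $[0,s(\theta_0)]$ is not admissible, and $s_*=s(\theta_*)$. The second relation in \eqref{eq:double} will be needed in Appendix D.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Since $\Omega_N$ is open, there is $\nu_0>0$ such that
\[
\cK=\{\lambda\}\times\{H:-\nu_0I\le H\le sI\}\subset\Omega_N .
\]
We shall take $\delta_0\le\nu_0$.

\emph{Stability.} With $\mathbf e_j=(e_j,e_{j-1})$, equation \eqref{eq:error} becomes
\[
\mathbf e_{j+1}=\mathsf L(M_j)\mathbf e_j+(d_j,0),\qquad
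\mathsf L(r)=\begin{pmatrix}1+\lambda-(1+a)r&ar-\lambda\\1&0\end{pmatrix}.
\]
After decreasing $\nu_0$, there are positive definite $2\times2$ matrices $\mathsf P(r)$, smooth in $r\in[-\nu_0,s]$, such that
\begin{equation}\label{eq:lyap}
\mathsf L(r)^T\mathsf P(r)\mathsf L(r)\le\bigl(1+C\max\{-r,0\}\bigr)\mathsf P(r).
\end{equation}
To construct them, note that near $r=0$ the roots are real and distinct. So there is a smooth matrix $\mathsf S(r)$ of eigenvectors of $\mathsf L(r)$, and $(\mathsf S\mathsf S^T)^{-1}$ satisfies \eqref{eq:lyap}. For $r>0$, the series $\sum_{j\ge0}(\mathsf L^T)^j\mathsf L^j$ converges by \eqref{eq:stable}, is smooth in $r$, and satisfies \eqref{eq:lyap}. The inequality is preserved by convex combinations, so a partition of unity joins the two choices.

Diagonalizing $M_j$ shows that $\mathsf L(M_j)$ has norm at most $1+C\nu$ with respect to
\[
|\mathbf e|_j=\langle\mathbf e,\mathsf P(M_j)\mathbf e\rangle^{1/2}.
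\]
These norms are uniformly equivalent to the Euclidean norm. A Lipschitz scalar function defines a Lipschitz function of symmetric matrices in the Frobenius norm. Hence $|\mathbf e|_j\le(1+C\|M_j-M_{j-1}\|)|\mathbf e|_{j-1}$. If $\mathbf e_1=0$, it follows that
\begin{equation}\label{eq:stab}
|e_{j+1}|\le C\exp\Bigl(Cj\nu+C\sum_{i=2}^j\|M_i-M_{i-1}\|\Bigr)\sum_{i=1}^j|d_i| .
\end{equation}

\emph{Induction.} Take the solution \eqref{eq:start}. By Lemma \ref{lem:defect}(b), there is a fixed $\delta_2\in(0,\delta_1]$ such that $|y(j)|\le\delta_2$ implies
\[
|y(j)|\le C\bigl(|u(j)-u(j-1)|+|\nabla V(u(j))|\bigr).
\]
So there is a constant $C_1\ge C_0$ such that, for $1\le j\le n$,
\begin{equation}\label{eq:boot}
|y(j)|\le\delta_2\ \text{ and }\ |e_j|,|e_{j-1}|\le\delta\qquad\Longrightarrow\qquad|y(j)|\le C_1\delta .
\end{equation}
We claim, for $j=1,\dots,n$, that the solution exists on $[0,j]$ and that
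\[
|y(i)|\le C_1\delta\quad(i<j),\qquad |e_i|\le C_2n\varepsilon\delta^{N+1}\quad(i\le j).
\]
The constant $C_2$ is fixed below, independently of $\delta_0$, and we require $C_2\delta_0\le1$. The claim holds for $j=1$.

Suppose that it holds for some $j<n$. Then $|e_i|\le\delta$ for $i\le j$. By Lemma \ref{lem:defect}(a), $|y(j)|\le CC_1\delta\le\delta_2$ if $\delta_0$ is small. So \eqref{eq:boot} gives $|y(j)|\le C_1\delta$. Hence the solution extends to $j+1$, and $|d_i|\le C\varepsilon\delta^{N+1}$ for $i\le j$.

Up to index $j$, both sequences $u(i)$ and $\su_i$ have increments of size at most $3\delta$. So $\|M_i-M_{i-1}\|\le C\varepsilon\delta$ for $2\le i\le j$. Now \eqref{eq:stab} gives
\[
|e_{j+1}|\le Ce^{CT}n\varepsilon\delta^{N+1},
\]
with $C$ independent of $C_2$, $j$ and $\delta_0$. Taking $C_2=Ce^{CT}$ closes the induction.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
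The set $\cM$ is relatively open in the critical set. Indeed, at critical points near $u_*\in\cM$, the kernel of the Hessian of $V$ contains the tangent space, and the remaining eigenvalues stay in $(0,s_*)$. Call a smooth function or tensor field \emph{flat} if it vanishes on $Z$ together with all its derivatives. We write $F^*$ for the pull-back, so that $F^*Y=DF^{-1}(Y\circ F)$ for a vector field $Y$.

\emph{Step 1: local dynamics.} Let $z_*=(u_*,0)\in Z$. The eigenvalues of $DF(z_*)$ are the $\mu_\pm(s)$, with $s$ in the spectrum of $\nabla^2V(u_*)$. The eigenvalue $1$ has algebraic multiplicity $\dim T_{z_*}Z$. By \eqref{eq:stable}, all the other eigenvalues have modulus less than $1$.

Choose coordinates $(\xi,\eta)$ centred at $z_*$ in which $Z=\{\eta=0\}$. Since $F$ fixes $Z$ pointwise, there are a norm on $\eta$ and constants $\rho\in(0,1)$ and $C_*>0$ such that, near $z_*$,
\[
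|\eta\circ F|\le\rho|\eta|,\qquad |\xi\circ F-\xi|\le C_*|\eta| .
\]
Thus $|\xi|+C_*|\eta|/(1-\rho)$ does not increase along orbits. Let $U=U_r$ be the set where this function is less than $r$. For all small $r$ we have $F(U)\subset U$, and every orbit in $U$ converges to a point of $Z\cap U$. It follows that $\cB$ is open. Clearly $F(\cB)=\cB$.

By the chain rule, the derivatives of order at most $j$ of $F^n$ and of $(DF^n)^{-1}$ are bounded on $U$ by $C_j^n$, for $n\ge1$. If $w$ is flat and defined near $\overline U$, then each derivative of $w$ is $\Bigo(\rho^{mn})$ on $F^n(U)$, for every $m$. Therefore
\begin{equation}\label{eq:flat}
\|(F^n)^*w\|_{C^j(U)}=\Bigo(\beta^n)\qquad\text{for every $j$ and every }\beta>0 .
\end{equation}

\emph{Step 2: a field that is exact to infinite order.} Work near $(u_*,0)$ in the variables $(u,v)$, where $v=u'$. By the Morse--Bott condition, $|y|=|(v,\nabla V(u))|$ is comparable to the distance to $Z$. The spectrum of $\nabla^2V$ is admissible on $\cM$. So each $G_k$ is defined near $Z$, and it vanishes there to order $k$. Borel's lemma in the normal variables, with the point of $Z$ as a parameter, gives a smooth function $G^\infty(u,v)$ near $(u_*,0)$ such that the equation
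\begin{equation}\label{eq:Einf}
u''=G^\infty(u,u')
\end{equation}
differs from \eqref{eq:EN} by $\Bigo(|y|^{N+1})$ for every $N$. By Lemma \ref{lem:defect}(c) and Gr\"onwall's lemma, the defect $\cD$ of its solutions is a flat function of the initial data.

Let $\psi_\tau$ be the flow of \eqref{eq:Einf}. Define
\[
\Pi(u,v)=\bigl(u(0),u(0)-u(-1)\bigr),
\]
where $u(\cdot)$ is the solution with data $(u,v)$. The map $\Pi$ fixes $Z$. Its derivative there is block triangular, with diagonal blocks $I$ and $-b_-$, so $\Pi$ is a local diffeomorphism. By the definition of the defect,
\[
\Pi\circ\psi_1-F\circ\Pi=(\cD,\cD).
\]
Let $Y$ be the push-forward under $\Pi$ of the vector field of \eqref{eq:Einf}. Its time-one map differs from $F$ by a flat map. Since $Y$ is invariant under its own time-one map, $F^*Y-Y$ is flat.

On $Z$ we have $Y=0$ and $e^{DY}=DF$. By \eqref{eq:factor}, the eigenvalues of $DY$ there are the $\zeta_\pm(s)$, whose imaginary parts lie in $(-\pi,\pi)$. So $DY=\Log DF$ on $Z$.

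\emph{Step 3: local exactness.} For small $r$, put
\[
X=Y+\sum_{n\ge0}(F^n)^*(F^*Y-Y)=\lim_{n\to\infty}(F^n)^*Y\qquad\text{on }U .
\]
By \eqref{eq:flat}, the series converges with all derivatives. So $X$ is smooth, $X-Y$ is flat, and $F^*X=X$.

Let $\varphi_\tau$ be the flow of $X$. Choose $U'=U_{r'}$ so small that $\varphi_\tau(\overline{U'})\subset U$ for $0\le\tau\le1$. Then $\varphi_1-F$ is flat, and $\varphi_1$ commutes with $F$ on $U'$. For small $r$ there is also $\kappa>0$ with $|F(z)-F(\tilde z)|\ge\kappa|z-\tilde z|$ on $U$. Hence, for $z\in U'$ and every $m$,
\[
\kappa^n|\varphi_1(z)-F(z)|\le|F^n(\varphi_1(z))-F^n(F(z))|=|(\varphi_1-F)(F^n(z))|=\Bigo(\rho^{mn}).
\]
Taking $\rho^m<\kappa$ and letting $n\to\infty$ shows that $\varphi_1=F$ on $U'$.

In the coordinates $(u,v)=\Pi^{-1}(q,p)$ we have $q=u$, and $X$ equals $(v,G^\infty)$ up to flat terms. So $q'-v$ is flat, the pair $(q,q')$ is a system of coordinates, and $q''-G^\infty(q,q')$ is flat. This proves (ii) for the local field.

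\emph{Step 4: uniqueness and extension.} Let $X$ and $\tilde X$ be smooth fields near $z_*$, both with time-one map $F$ and both normalized on $Z$ as in (i). Take any nearby point of $Z$ as origin, and let $A_*=\Log DF$ at that point.

Suppose that $X-\tilde X$ has a nonzero Taylor term there, and let $P$ be the lowest one. It has degree $k\ge2$. By variation of constants, the two time-one maps differ in degree $k$ by
\[
e^{A_*}\int_0^1e^{-\tau A_*}P(e^{\tau A_*}z)\,d\tau .
\]
As an operator on $P$, the integral has eigenvalues $\int_0^1e^{\tau(\zeta_1+\dots+\zeta_k-\zeta_0)}d\tau$, where the $\zeta_j$ are eigenvalues of $A_*$. These numbers are nonzero by admissibility. So the time-one maps differ, which is a contradiction.

Thus $X-\tilde X$ is flat. It is also invariant under $F^*$, so it vanishes near $z_*$ by \eqref{eq:flat}. In particular, the local fields of Step 3 agree near every point of $Z$ that lies in two of the sets $U'$.

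For $z\in\cB$, take the local field $X_{\rm loc}$ at $\lim_nF^n(z)$, and define $X=(F^n)^*X_{\rm loc}$ near $z$, with $n$ large. By invariance and local uniqueness, this defines a smooth field on $\cB$ with $F^*X=X$. For large $n$, the curve $F^{-n}\circ\varphi_\tau\circ F^n(z)$, $0\le\tau\le1$, is an integral curve in $\cB$ from $z$ to $F(z)$. So the time-one map of $X$ is $F$. Since $F$ is a bijection of $\cB$, the field is complete.

Any other field as in (i) is invariant under $F^*$ and agrees with $X$ near $Z$. It therefore equals $X$. This proves (i).

\emph{Step 5: the Hamiltonian.} Let $a=0$. Put $\alpha=p\cdot dq$ and $\omega=d\alpha$. Since $p^+=\lambda p-\nabla V(q)$,
\[
F^*\alpha=p^+\cdot(dq+dp^+)=\lambda\alpha+dS,\qquad S=\tfrac12|p^+|^2-V(q).
\]
Hence $F^*\omega=\lambda\omega$. Define the one-form $\vartheta=\iota_X\omega+\gamma\alpha$ on $\cB$. Then
\begin{equation}\label{eq:form}
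F^*\vartheta=\lambda\vartheta+\gamma\,dS .
\end{equation}
By Cartan's formula, $d\vartheta=L_X\omega+\gamma\omega$, where $L_X$ is the Lie derivative. So
\[
\int_0^1e^{\gamma\tau}\varphi_\tau^*(d\vartheta)\,d\tau=e^\gamma F^*\omega-\omega=0 .
\]

Suppose that $d\vartheta$ has a nonzero Taylor term at a point of $Z$, and let the lowest one have degree $j\ge0$. This term is annihilated by the operator $\int_0^1e^{\gamma\tau}(e^{\tau A_*})^*d\tau$. On two-forms with homogeneous coefficients of degree $j$, the eigenvalues of this operator have the form
\[
\int_0^1e^{\tau(\zeta_1+\dots+\zeta_{j+2}-\log\lambda)}\,d\tau .
\]
Now $\log\lambda$ is one of the numbers $\zeta_\pm(0)$, and $[0,s]$ is admissible for every $s<s_*$. So these eigenvalues are nonzero, which is a contradiction.

Thus $d\vartheta$ is flat. By \eqref{eq:form}, $d\vartheta=\lambda^{-n}(F^n)^*d\vartheta$. So \eqref{eq:flat} gives $d\vartheta=0$ near $Z$, and the same identity then gives $d\vartheta=0$ on all of $\cB$.

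Finally, let $\mathcal C$ be a closed curve in $\cB$. The flow is a homotopy from $\mathcal C$ to $F(\mathcal C)$. Since $\vartheta$ is closed, \eqref{eq:form} gives
\[
\oint_{\mathcal C}\vartheta=\oint_{F(\mathcal C)}\vartheta=\lambda\oint_{\mathcal C}\vartheta .
\]
So all periods of $\vartheta$ vanish, and $\vartheta=-d\cH$ for a smooth function $\cH$ on $\cB$. Writing $X=(q',p')$, we have $\vartheta=(p'+\gamma p)\cdot dq-q'\cdot dp$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Write $(q^+,p^+)=F(q,p)$ and $(q_n,p_n)=F^n(q,p)$.

(i) Here $hL<1$, so Assumption \ref{ass:smooth} holds. Put $w=q+\lambda p$, so that $q^+=w-\nabla V(w)$. By smoothness and convexity,
\[
V(q^+)\le V(w)-\tfrac12|\nabla V(w)|^2\le V(q)+\langle\nabla V(w),\lambda p\rangle-\tfrac12|\nabla V(w)|^2=V(q)+\tfrac{\lambda^2}2|p|^2-\tfrac12|p^+|^2 .
\]
So $V(q)+\frac12|p|^2$ decreases by at least $\frac12(1-\lambda^2)|p|^2$ in each step. Hence $p_n\to0$, and then $\nabla V(q_n)\to0$. By strong convexity, $q_n$ converges to the minimizer, which lies in $\cM$.

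(ii) Since $\nabla V(q)=\lambda p-p^+$, we have $V(q^+)\le V(q)+\langle\lambda p-p^+,p^+\rangle+\frac{hL}2|p^+|^2$. Therefore
\[
V(q^+)+\tfrac\lambda2|p^+|^2\le V(q)+\tfrac\lambda2|p|^2-\bigl(1-\lambda-\tfrac{hL}2\bigr)|p^+|^2 .
\]
So every orbit is bounded, $p_n\to0$ and $\nabla V(q_n)\to0$. The limit set of $(q_n)$ is connected and consists of isolated critical points, so the orbit converges.

A critical point outside $\cM$ has a Hessian eigenvalue $s<0$. Since $\chi_s(1)<0$, the corresponding fixed point of $F$ has an eigenvalue greater than $1$. By the centre-stable manifold theorem, the points that converge to it under the diffeomorphism $F$ form a null set. There are at most countably many critical points, and (ii) follows.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In each example, $F=F_1+F_l$ near the origin, where $F_1$ is linear and $F_l$ is homogeneous of some degree $l\ge2$ (possibly zero). The eigenvalues $\mu_j$ of $F_1$ will be simple and different from $1$. To check simplicity, note that
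\[
\chi_s(\mu)=(\mu-1)(\mu-\lambda)+s\bigl((1+a)\mu-a\bigr).
\]
For $a\in\{0,\lambda\}$ we have $a/(1+a)\notin\{1,\lambda\}$. So different values of $s$ have no root in common.

\emph{A necessary condition.} Suppose that $F$ agrees near the origin with the time-one map of a smooth field $X$. Then
\begin{equation}\label{eq:commute}
DF\cdot X=X\circ F
\end{equation}
near the origin. Since $1$ is not an eigenvalue of $F_1$, we get $X(0)=0$. The real matrix $A_*=DX(0)$ then satisfies $e^{A_*}=F_1$. It commutes with $F_1$, so it is diagonal in the complex eigencoordinates $z_j$ of $F_1$. Its eigenvalues $\kappa_j$ satisfy $e^{\kappa_j}=\mu_j$. If $\mu_j$ is real, then it has a real eigenvector, and so $\kappa_j$ is real.

Let $X_l$ be the Taylor term of $X$ of degree $l$. The terms of degree $l$ in \eqref{eq:commute} are
\[
F_1X_l(z)-X_l(F_1z)=A_*F_l(z)-DF_l(z)A_*z .
\]
Consider a monomial $\prod_jz_j^{n_j}$ of degree $l$ with $\prod_j\mu_j^{n_j}=\mu_0$. Its coefficient in the $z_0$-component of the left-hand side is zero. So, if this monomial occurs in the $z_0$-component of $F_l$, then
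\begin{equation}\label{eq:necessary}
\kappa_0=\sum_jn_j\kappa_j .
\end{equation}

\emph{(i), HB.} Take $V(u)=ru^2/2$ with $(1+\sqrt\lambda)^2<r<\min\{s,2(1+\lambda)\}$. The roots are distinct and lie in $(-1,0)$. The $\kappa_j$ would be real numbers with negative exponentials, which is impossible.

\emph{(i), NAG.} Choose $\theta_0\in(\theta_*,\pi/2)$ with $s(\theta_0)<s$. Take $k,m$ and $\mu_0,\dots,\mu_4$ as in \eqref{eq:double}. The corresponding values $s_0,\dots,s_4$ are distinct, different from $s_c$, and contained in $(0,\min\{s,1\})$. On $\R^5$, define
\[
V(x)=\frac12\sum_{j=0}^4s_jx_j^2+\varepsilon\,\phi(x)\,x_0\bigl(x_1^kx_3^m+x_2^kx_4^m\bigr),
\]
where $\phi$ is smooth, compactly supported, and equal to $1$ near $0$. For small $\varepsilon>0$, the function $V$ is strongly convex and $\sup\|\nabla^2V\|<\min\{s,1\}$. The origin is attracting by \eqref{eq:stable}, and $l=k+m$.

Let $z_j$ be the eigencoordinate that belongs to $\mu_j$. We check that both $z_1^kz_3^m$ and $z_2^kz_4^m$ occur in the $z_0$-component of $F_l$. In the plane $(q_j,p_j)$, a root $\mu$ has the eigenvector $(\mu,\mu-1)$. So $w_j=q_j+ap_j$ contains $z_j$ with the coefficient $(1+a)\mu_j-a$. This is nonzero, because $a/(1+a)$ is never a root. The part of $F_l$ in the plane $(q_0,p_0)$ is
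\[
-\varepsilon\bigl(w_1^kw_3^m+w_2^kw_4^m\bigr)\,(1,1).
\]
The vector $(1,1)$ is parallel to neither eigenvector, so its $z_0$-component is nonzero. Hence both monomials occur.

By \eqref{eq:double} and \eqref{eq:necessary},
\[
k\kappa_1+m\kappa_3=\kappa_0=k\kappa_2+m\kappa_4 .
\]
Since $\kappa_3$ and $\kappa_4$ are real, we get $\operatorname{Im}\kappa_1=\operatorname{Im}\kappa_2$. But $\mu_1$ and $\mu_2$ have arguments $-\theta_1\in(-\pi/2,0)$ and $\theta_2\in(0,\pi/2)$. This is a contradiction.

\emph{(ii).} For large $k$, the number $\mu_1=\sqrt\lambda\,e^{2\pi i/k}$ is a root for some $s_1\in((1-\sqrt\lambda)^2,s)$. Fix $\mu_0\in(\sqrt\lambda,1)$, which is a root for some $s_0\in(0,(1-\sqrt\lambda)^2)$. For large $m$, the number $\mu_2=(\mu_0\lambda^{-k/2})^{1/m}>1$ is a root for some $s_2\in(-s,0)$. Then $\mu_0=\mu_1^k\mu_2^m$. On $\R^3$, with a cutoff $\phi$ as before and small $\varepsilon>0$, take
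\[
V(x)=\frac12\sum_{j=0}^2s_jx_j^2+\varepsilon\,\phi(x)\,x_0x_1^kx_2^m .
\]
As above, $z_1^kz_2^m$ occurs in the $z_0$-component of $F_l$. So $\kappa_0=k\kappa_1+m\kappa_2$. Since $\kappa_0$ and $\kappa_2$ are real, so is $\kappa_1$. This contradicts $e^{\kappa_1}=\mu_1\notin\R$.
\end{proof}

\end{document}
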